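# Tight Bounds on the Number of Policy Switches in Model-Based Learning of Whittle Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm BLINQ of Charles-Rebuffé, Gast and Gaujal learns the Whittle indices of a restless arm by calling a subroutine, EWISC, on empirical estimates of the arm. EWISC performs one iteration for each switch of the optimal policy as the activation penalty grows. For an arm with $S$ states there are $S$ switches if the arm is indexable and at most $2^S$ in general, and the tightness of this bound was left open. We prove that the maximum is exactly $2^S-S$ for every $S$. We then show that neither the indexability of the true arm nor the randomness of the estimate protects against this worst case. There is an indexable arm on which, with high probability, every call to EWISC made after $S^{1+o(1)}$ learning steps takes $2^{S-o(S)}$ iterations. The number of iterations can be exponential even when every policy has diameter $O(S)$.

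## 1 Introduction

In a restless multi-armed bandit, a controller shares a scarce resource among independent systems called arms, such as queues, channels or machines. Each arm is a Markov Decision Process (MDP) with a passive and an active action. Optimal control is intractable [1], and the standard heuristic is due to Whittle [2]. One charges a penalty $\lambda$ for each activation and follows the optimal policy of a single arm as $\lambda$ grows. If each state switches only once, the arm is *indexable*, and the penalty at which a state switches is its *Whittle index*. The indices of a known indexable arm with $S$ states can be computed in time $O(S^3)$, and even faster [3, 4].

When the transition probabilities are unknown, the algorithm BLINQ of Charles-Rebuffé, Gast and Gaujal [5] estimates them along one trajectory. These authors observed that arbitrarily accurate estimates of an indexable arm may be non-indexable. BLINQ therefore uses a subroutine, EWISC, that lists all the switches of the estimated arm and returns the average switching penalty of each state. It runs in time $O(KS^2)$, where $K$ is the number of switches. They note that $S\le K\le 2^S$ and ask whether the upper bound is tight. In their experiments the estimates were almost always indexable, so that a call cost $O(S^3)$.

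In this paper, we determine how large $K$ can be, both in the worst case and during learning. The second question does not reduce to the first. The inputs that BLINQ passes to EWISC are random, and they converge to an arm with $K=S$. Moreover, an example that required exponentially accurate transition probabilities would say little, because collecting the samples would already take exponential time.

**Related work.** Following the optimal policy as the penalty varies is an instance of the parametric, or shadow vertex, simplex method [3]. For general linear programs this method can need exponentially many pivots [6, 7, 8], even for every choice of the auxiliary objective [9]. The programs that come from arms are much more constrained. Their constraints are the flow equations of a two-action MDP, the parameter multiplies the activation frequency, and the path joins two opposite vertices of a cube. We are not aware of an earlier determination of the maximal path length for this class.

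Random perturbation of all coefficients makes the shadow vertex method polynomial [10]. Perturbations that preserve zeros, as empirical estimates do, behave differently: the Klee–Minty bound for Bland's rule survives them [11]. The closest work on MDPs is that of Christ and Yannakakis [12]. They prove a $2^{\Omega(S^{1/3})}$ bound for Howard's policy iteration that is robust to such perturbations, and robust exponential bounds for two of the single-switch rules of [13]. Their bounds count the suboptimal policies visited while solving one MDP. Ours count optimal policies, and hold for perturbations of an instance on which the path is as short as possible. Unlike them we do not perturb the rewards, which BLINQ knows.

We borrow several ideas. Doubling a polygon by successive reflections is due to Ben-Tal and Nemirovski [14]; see also [15]. A sign symmetry also gives the exact length of the Lasso path [16]. Iterating the tent map is a standard way to create oscillations [17], and gadgets that simulate exponentially large rewards appear in [12].

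**Contributions.** First, we answer the question of [5]: the maximum of $K$ over unichain arms is $2^S-S$ (Theorem 2). Second, this maximum is attained arbitrarily close to an indexable arm (Theorem 5), which gives the sharp form of [5, Theorem 1]. Third, we construct an indexable arm on which the estimates of BLINQ have $2^{S-o(S)}$ switches at all times beyond $S^{1+o(1)}$, with high probability (Theorem 6). Fourth, we obtain an exponential bound for an arm of linear diameter (Theorem 9).

**Roadmap.** Section 2 fixes notation and defines $K$. Section 3 treats the worst case of EWISC, and Section 4 the running time of BLINQ. The three constructions are sketched there and proved in Appendices A, B and C.

## 2 Definition of the switching number

### 2.1 Arms and policies

An arm is an MDP $\mathcal M=(P,r)$ with a set $\mathcal S$ of $S$ states and actions $0$ (passive) and $1$ (active). Action $a$ has transition matrix $P^a$ and reward vector $r^a$. A policy is identified with its set $\pi\subseteq\mathcal S$ of active states, and $\pi_s\in\{0,1\}$ is its action in state $s$. We write $[k]:=\{1,\dots,k\}$ and $[0]:=\emptyset$.

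As in [5], we use the average reward criterion and all MDPs are *unichain*: each policy has a single recurrent class. An MDP is *communicating* if $(P^0+P^1)/2$ is irreducible. For two MDPs with the same rewards,
$$\|\mathcal M-\widehat{\mathcal M}\|_\infty:=\max_{a,s}\sum_{s'}|P^a_{s,s'}-\hat P^a_{s,s'}|.$$

### 2.2 Bellman optimality and activation advantage

At penalty $\lambda$, the reward $r^a_s$ becomes $r^a_s-\lambda a$. The gain of $\pi$ is then $g^\pi-\lambda w^\pi$, where $g^\pi$ is its unpenalized gain and $w^\pi$ its long-run activation frequency. If $b^\pi(\lambda)$ is its bias, the *activation advantage* of state $s$ is
$$\alpha^\pi_s(\lambda):=r^1_s-r^0_s-\lambda+(P^1_{s,\cdot}-P^0_{s,\cdot})\cdot b^\pi(\lambda).\tag{1}$$
It is linear in $(r,\lambda)$ and continuous in $P$. A policy is *Bellman optimal* (BO) if it attains all the maxima for a solution $(g,b)$ of
$$g+b_s=\max_a\{r^a_s-\lambda a+P^a_{s,\cdot}\cdot b\},\qquad s\in\mathcal S.\tag{2}$$

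We use the following standard facts on unichain MDPs [4, Lemma 2 and Section 3.2], [18, Section 8.4].

- **(F1)** BO policies exist and maximize the gain. They all have the same advantage $\alpha^*(\lambda)$, which is obtained by substituting any solution $b$ of (2) in (1).
- **(F2)** A policy $\pi$ is BO iff $\alpha^\pi_s(\lambda)\ge0$ for $s\in\pi$ and $\alpha^\pi_s(\lambda)\le0$ for $s\notin\pi$. It is the only BO policy iff all these inequalities are strict.
- **(F3)** The functions $\alpha^{\mathcal S}_s$ and $\alpha^\emptyset_s$ have slope $-1$. Hence if $\mathcal S$ is BO at some penalty, it is the only BO policy at all smaller ones. The same holds for $\emptyset$ and larger penalties.

The arm is *indexable* if each $\alpha^*_s$ has exactly one root, the Whittle index of $s$.

### 2.3 The switching number

**Definition 1.** Let $K_s$ be the largest $k$ for which there are penalties $\lambda_0<\dots<\lambda_k$ with $\alpha^*_s(\lambda_{i-1})\,\alpha^*_s(\lambda_i)<0$ for all $i\in[k]$. The *switching number* of $\mathcal M$ is $K(\mathcal M):=\sum_sK_s$.

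By (F3), $K(\mathcal M)\ge S$. Equality holds for indexable arms.

By its specification [5, Section 4.1 and Appendix B], EWISC produces policies $\mathcal S=\pi_0,\dots,\pi_K=\emptyset$ and penalties $\mu_1\le\dots\le\mu_K$ such that $\pi_i$ is the only BO policy on $(\mu_i,\mu_{i+1})$. Each iteration switches one state, and no state is switched twice at the same penalty. Any run that meets this specification therefore has exactly $K(\mathcal M)$ iterations.

**Lemma 1.** *Let $\mathcal M=(P,r)$ be unichain.*

1. *The vector $\alpha^*(\lambda)$ is jointly continuous in $(P,r,\lambda)$. In particular, $K(\hat P,\hat r)\ge K(P,r)$ for all $(\hat P,\hat r)$ close enough to $(P,r)$.*
2. *Multiplying $r$ by a positive number does not change $K$. For any $v\in\mathbb R^{\mathcal S}$, replacing each $r^a$ by $r^a+(I-P^a)v$ does not change $\alpha^*$.*

*Proof.* (1) A chain is unichain iff some state is accessible from all the others, which is an open condition. Consider a convergent sequence of parameters. Every subsequence has a further subsequence along which one policy $\pi$ is BO. By (F2), $\pi$ is BO in the limit, so $\alpha^*=\alpha^\pi$ converges to the right value. The finitely many strict inequalities in Definition 1 thus persist nearby.

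(2) Scaling $r$ only rescales the penalty axis and the advantages. The second operation is reward shaping [19]: it adds $v$ to every bias, and the two changes cancel in (1). ∎

## 3 EWISC: the exact worst case

**Theorem 2.** *For every $S\ge1$, the maximum of $K(\mathcal M)$ over unichain MDPs with $S$ states is $2^S-S$. It is attained by an MDP whose transition probabilities are all positive.*

### 3.1 Upper bound

Fix $P$. Let $U(r)$ be the set of policies that are the only BO policy of $(P,r)$ at some penalty.

**Lemma 3.** *We have $K(P,r)\ge|U(r)|-1$ for all $r$, with equality for all $r$ outside a finite union of proper linear subspaces.*

*Proof.* Choose one penalty for each policy of $U(r)$ and sort these penalties. Two consecutive policies differ in some state $s$, and $\alpha_s^*$ has opposite strict signs at their penalties. This gives the inequality.

Call $r$ generic if, for every $\pi$, no function $\alpha^\pi_s$ is identically zero and no two functions $\alpha^\pi_s,\alpha^\pi_{s'}$ with $s\neq s'$ share a root. The slopes of these functions do not depend on $r$. The linear map $r\mapsto\alpha^\pi(0)$ is onto, because the reward of the action that $\pi$ does not use in $s$ affects only $\alpha^\pi_s$. So the non-generic rewards lie in finitely many proper subspaces.

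For generic $r$, the BO policy is unique outside a finite set of penalties, and it changes in at most one state at each of them. No policy comes back, since the strict inequalities of (F2) define an interval. Hence $K=|U(r)|-1$. ∎

*Proof of the upper bound in Theorem 2.* Let $\pi\in U(r)\cap U(-r)$, with respective penalties $\lambda$ and $\lambda'$. Add the two families of strict inequalities in (F2). By linearity, $\pi$ is the only BO policy for zero rewards and penalty $\lambda+\lambda'$. With zero rewards, $\emptyset$ is BO at nonnegative penalties and $\mathcal S$ at nonpositive ones, so $\pi\in\{\emptyset,\mathcal S\}$.

It follows that $|U(r)|+|U(-r)|\le2^S+2$. For generic $r$, Lemma 3 gives
$$K(P,r)+K(P,-r)\le2^S .$$
By Lemma 1, this extends to all $r$. We conclude with $K(P,-r)\ge S$. ∎

### 3.2 An arm whose policies lie on a circle

To match this bound, every policy must be optimal for $r$ or for $-r$, and the path for $-r$ must be as short as possible. The next lemma achieves both.

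**Lemma 4.** *For every $S\ge1$ there is a unichain MDP on $[S]$ whose $2^S$ points $(w^\pi,g^\pi)$ are distinct and lie on the circle $g^2=w(1-w)$. Moreover, $g^\pi>0$ for every policy other than $[0],[1],\dots,[S]$.*

The proof is in Appendix A.

**Sketch of the proof.** We attach a vector of the plane to each policy, in such a way that activating state $k$ applies a reflection at step $k$ of a linear recursion. A reflection changes any quadratic form by a multiple of one fixed quadratic form. We arrange for that fixed form to be proportional to the probability of visiting state $k$ during a renewal cycle. Every quadratic form is then an expected total reward per cycle. We take the passive time, the active time and the reward to be $A^2$, $B^2$ and $AB$, for two linear forms $A$ and $B$.

*Proof of the lower bound in Theorem 2.* In the MDP of Lemma 4, let $g^\pi>0$, and let $\lambda$ be the slope of the tangent to the circle at $(w^\pi,g^\pi)$. Then $\pi$ is the only maximizer of $g-\lambda w$, so it is the only BO policy by (F1). Counting $\emptyset$ and $\mathcal S$ as well, we get $|U(r)|\ge2^S-(S+1)+2$. Lemma 3 gives $K\ge2^S-S$. By Lemma 1, this persists when $P$ is slightly perturbed to have positive entries. ∎

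**Illustration.** For $S=3$, the successive BO policies of this arm are $\{1,2,3\}$, $\{1,3\}$, $\{3\}$, $\{2,3\}$, $\{2\}$ and $\emptyset$. The two missing policies, $\{1,2\}$ and $\{1\}$, appear when the rewards are negated.

### 3.3 Neighborhoods of indexable MDPs

**Theorem 5.** *For every $S\ge2$ there is an indexable MDP $\mathcal M$ with $S$ states and positive transition probabilities such that, for every $\varepsilon>0$, some MDP $\widehat{\mathcal M}$ with the same rewards satisfies $\|\mathcal M-\widehat{\mathcal M}\|_\infty\le\varepsilon$ and $K(\widehat{\mathcal M})=2^S-S$.*

*Proof.* Let $(P,\rho)$ attain the maximum in Theorem 2, with $P$ positive. Let $v$ be the indicator vector of state $1$, and set $r^a:=(I-P^a)v$. By Lemma 1(2), the MDP $\mathcal M:=(P,r)$ has $\alpha^*_s(\lambda)=-\lambda$, so it is indexable.

For small $\varepsilon'>0$, define $\hat P$ by adding $\varepsilon'\rho^a_s$ to $P^a_{s,1}$ and subtracting it from $P^a_{s,2}$. Then $r^a=(I-\hat P^a)v+\varepsilon'\rho^a$. By Lemma 1,
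$$K(\hat P,r)=K(\hat P,\rho)\ge K(P,\rho)=2^S-S$$
for $\varepsilon'$ small enough. Theorem 2 gives equality. ∎

## 4 BLINQ: exponential running time on an indexable MDP

The perturbation in Theorem 5 is chosen by an adversary and must be very accurate. We now show that sampling noise alone is almost as harmful.

### 4.1 Learning model

BLINQ knows the rewards and follows a single trajectory, choosing each action uniformly at random. We call $(P^0+P^1)/2$ the *exploration chain*. Once every state-action pair has been tried, the estimate $\widehat{\mathcal M}_t$ is given by the empirical transition frequencies at time $t$. BLINQ runs EWISC on $\widehat{\mathcal M}_t$ at selected times, for instance along a geometric sequence.

**Definition 2.** A *$\delta$-estimate* of $\mathcal M$ is an MDP $\widehat{\mathcal M}$ with rational transition probabilities, with the same rewards and the same support as $\mathcal M$, and such that $\|\mathcal M-\widehat{\mathcal M}\|_\infty\le\delta$.

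### 4.2 Running time analysis

**Theorem 6.** *There is an absolute constant $C$ with the following property. For all integers $m\ge2$ and $S\ge2m+10$, there is an indexable, communicating and unichain MDP with $S$ states and rewards in $[-1,1]$ such that, for every $\eta\in(0,1/2]$, with probability at least $1-\eta$,*
$$\log_2K(\widehat{\mathcal M}_t)\ \ge\ S-\frac{3S}m-2m-6\qquad\text{for all } t\ge C^mS\log(S/\eta).$$

Take $m=\lceil\sqrt{\log S}\rceil$ and $\eta=1/S$. Then every call to EWISC after $S^{1+o(1)}$ steps takes $2^{S-o(S)}$ iterations. Neither exponent can be improved, since $K<2^S$ and the estimate is undefined before time $2S$.

**Remark 1.** The arm of Theorem 6 has tied indices. This is unavoidable for a bound that holds at all large times, because sufficiently accurate estimates of an arm with distinct indices are indexable [5, Section 3.3].

The theorem follows from two lemmas.

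**Lemma 7.** *Let $\delta,\eta\in(0,1/2]$ and $\Gamma\ge1$. Suppose that the nonzero transition probabilities of $\mathcal M$ are at least $\delta$, and that all mean hitting times of the exploration chain are at most $\Gamma$. Let $N:=\lceil\delta^{-4}\log(8S^2/(\eta\delta^4))\rceil$. With probability at least $1-\eta$, $\widehat{\mathcal M}_t$ is a $\delta$-estimate for all $t\ge32\Gamma N$.*

*Proof.* The successive outcomes of a given state-action pair are independent and identically distributed. Consider the event that some frequency, computed from the first $N'$ outcomes for some $N'\ge N$, has error above $\delta^2$. By Hoeffding's inequality, its probability is at most
$$2S^2\sum_{N'\ge N}2e^{-2N'\delta^4}\le4S^2\delta^{-4}e^{-2N\delta^4}\le\eta/2 .$$
A row has at most $1/\delta$ nonzero entries. So outside this event, $\widehat{\mathcal M}_t$ is a $\delta$-estimate as soon as every pair has been tried $N$ times.

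By Markov's inequality, a window of $\lceil2\Gamma\rceil+1\le4\Gamma$ steps contains a given pair with probability at least $1/4$, whatever the past. The probability that some pair is tried fewer than $N$ times in $8N$ windows is therefore at most $2Se^{-N/4}\le\eta/2$. ∎

**Lemma 8.** *Let $m\ge2$, $S\ge2m+10$ and $\delta:=4^{-m}/(80(m+1))$. There is a communicating and unichain MDP with $S$ states and rewards in $[-1,1]$ such that:*

1. *its nonzero transition probabilities are at least $\delta$, and the mean hitting times of its exploration chain are at most $5S/\delta^3$;*
2. *it is indexable;*
3. *every $\delta$-estimate $\widehat{\mathcal M}$ satisfies $\log_2K(\widehat{\mathcal M})\ge S-3S/m-2m-6$.*

The radius $\delta$ does not depend on $S$. The proof is in Appendix B.

**Sketch of the proof.** The values $L,M,H$ of three states encode a position $x=(M-L)/(H-L)$. One additional state, which we call a gate, applies the tent map $x\mapsto|2x-1|$. Gates are grouped in blocks of $m$. A block only leads to the three states that close the previous block, so its estimation errors are proportional to the current width $H-L$, however small that width has become. A ladder of states amplifies the penalty, which makes the penalty paid at the gates themselves negligible.

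In the true arm, $x$ stays next to the fixed point $1/3$ and each gate switches once. In an estimate, the error $\xi$ on one transition probability adds a term proportional to $\xi/\lambda$ to the initial position. Whatever the sign and size of $\xi\ne0$, that position now crosses an interval of length $1/4$, and each gate doubles the number of crossings.

*Proof of Theorem 6.* Apply Lemma 7 to the MDP of Lemma 8, with $\Gamma=5S/\delta^3$. Since $1/\delta=2^{O(m)}$, we have $32\Gamma N\le C^mS\log(S/\eta)$ for an absolute constant $C$. ∎

**Remark 2.** The construction uses one irrational parameter $p$, only to ensure that $\xi\ne0$. With a rational $p$, the bound holds at all the stated times at which $\xi\ne0$.

### 4.3 The case of small diameters

The guarantees of [5] involve the diameters $D(P^\pi)$, where $D(P^\pi)$ is the largest mean time needed under $\pi$ to go from a state to a given recurrent state. The ladder of Lemma 8 makes some of these diameters exponentially large. It can be dispensed with, at the price of a smaller exponent.

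**Theorem 9.** *There is an absolute constant $C$ with the following property. For every multiple $S\ge21$ of $7$, there is an indexable, communicating and unichain MDP with $S$ states, rewards in $[-2,1]$, nonzero transition probabilities at least $1/6$, Whittle indices in $\{-1,0,1\}$ and $\max_\pi D(P^\pi)\le7S$, such that, for every $\eta\in(0,1/2]$, with probability at least $1-\eta$,*
$$K(\widehat{\mathcal M}_t)\ge2^{S/7-3}\qquad\text{for all }t\ge CS\log(S/\eta).$$

The proof is in Appendix C. Instead of making the penalty paid at a gate negligible, it cancels that penalty exactly.

## 5 Conclusion

The optimal policy of a unichain arm switches at most $2^S-S$ times, and this number is attained. Almost the same exponent is reached by typical empirical estimates of an indexable arm. The cost $O(S^3)$ per call observed in [5] therefore cannot become a guarantee under the assumptions of that paper.

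Our bounds apply to any method that lists the switches. They do not show that learning the indices is computationally hard. By [5, Remark 1], any root of the estimated advantage has the same accuracy guarantee as the average root, and one root can be approximated by bisection, at the cost of one linear program per step. That remark asks which root to prefer, and our results give a computational reason not to enumerate them all.

Two questions remain. The first is the best exponent in Theorem 9, which lies between $1/7$ and $1$. The second is the maximum of $K$ under a fixed discount factor, which our constructions do not address.

## Appendix A. Proof of Lemma 4: placing all policies on a circle

### A.1 Lemma 10: a recursion with reflections

For $\pi\subseteq[S]$, let $\epsilon_k:=-1$ if $k\in\pi$ and $\epsilon_k:=1$ otherwise. Define functions of $\pi$ by $X_0=Y_0=1$ and
$$X_k=4\epsilon_kX_{k-1}+5Y_{k-1},\qquad Y_k=\epsilon_kX_{k-1}+2Y_{k-1}.\tag{3}$$
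Let $\psi(t):=(4t+5)/(t+2)$ and $\omega:=1+\sqrt6$.

**Lemma 10.** *For all $k$ we have $Y_k\ne0$, and the ratio $t_k:=X_k/Y_k$ determines $\pi\cap[k]$. This ratio equals $1$ if $\pi\cap[k]=[k]$, lies in $[3,\omega)$ if $\pi\cap[k]=[j]$ for some $j<k$, and exceeds $\omega$ otherwise. In particular, $X_kY_k>0$.*

*Proof.* We argue by induction, the case $k=0$ being trivial. Since $t_{k-1}\in\{1\}\cup[3,\infty)$, we have $Y_k=Y_{k-1}(2+\epsilon_kt_{k-1})\ne0$ and $t_k=\psi(\epsilon_kt_{k-1})$. As $\psi$ is injective and $t_{k-1}>0$, the number $t_k$ determines $\epsilon_k$ and $t_{k-1}$.

The three cases follow from these properties of $\psi(t)=4-3/(t+2)$:

- $\psi(-1)=1$ and $\psi(1)=3$;
- $\psi$ is increasing on $(-2,\infty)$ and fixes $\omega$, so it maps each of $[3,\omega)$ and $(\omega,\infty)$ into itself;
- $\psi(-t)>4>\omega$ for $t\ge3$. ∎

### A.2 Lemma 11: quadratic forms as expected rewards

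Given nonnegative numbers $Q^a_{j,i}$ for $j<i$, define
$$f_1(\pi):=1,\qquad f_i(\pi):=\sum_{j<i}f_j(\pi)\,Q^{\pi_j}_{j,i}.$$
Call a function $F$ of the policy *$k$-additive* if $F(\pi)=\sum_{j\le k}f_j(\pi)\,c_j^{\pi_j}$ for some real coefficients $c^a_j$.

**Lemma 11.**

1. *A nonnegative $k$-additive function has a representation with nonnegative coefficients.*
2. *The numbers $Q^a_{j,i}$ can be chosen in $[0,1/S]$ so that all the $f_i$ are positive and every quadratic form in $(X_S,Y_S)$ is $S$-additive.*

*Proof.* (1) For $j=k,\dots,1$, set
$$V_j:=\min_a\Big\{c^a_j+\sum_{j<i\le k}Q^a_{j,i}V_i\Big\},\qquad d^a_j:=c^a_j+\sum_{j<i\le k}Q^a_{j,i}V_i-V_j\ \ge0 .$$
By the definition of the $f_i$, the sum $\sum_jf_j(\pi)d_j^{\pi_j}$ telescopes to $F(\pi)-V_1$. A policy that attains all the minima has $F(\pi)=V_1$, so $V_1\ge0$. Since $f_1=1$, it suffices to add $V_1$ to $d^0_1$ and $d^1_1$.

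(2) We construct $Q$ one column at a time. The induction hypothesis at step $k$ is that $f_k$ is a positive multiple of $X_{k-1}Y_{k-1}$, and that all quadratic forms in $(X_{k-1},Y_{k-1})$ are $k$-additive. It holds for $k=1$, because these forms are then constants.

By (3), a quadratic form in $(X_k,Y_k)$ is a linear combination of $X_{k-1}^2$, $Y_{k-1}^2$ and $\epsilon_kX_{k-1}Y_{k-1}$. The first two are $k$-additive by hypothesis. The third is a multiple of $\epsilon_kf_k$, so it is $k$-additive too. Thus all quadratic forms in $(X_k,Y_k)$ are $k$-additive.

If $k<S$, apply part (1) to $X_kY_k$, which is positive by Lemma 10. We get $X_kY_k=\sum_{j\le k}f_jc_j^{\pi_j}$ with $c^a_j\ge0$. Set $Q^a_{j,k+1}:=\gamma c^a_j$, with $\gamma>0$ so small that these numbers are at most $1/S$. Then $f_{k+1}=\gamma X_kY_k$, which completes the induction. ∎

### A.3 Main proof

Let $\theta:=t_S(\emptyset)$. The ratios $t_S([j])=\psi^{S-j}(1)$ lie in $[1,\theta]$, and $3\le\theta<\omega$. For a constant $\sigma>0$, set
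$$A:=\sigma(X_S-Y_S),\qquad B:=\sigma(X_S-\theta Y_S).$$
By Lemma 10, $A$ vanishes only at $\pi=[S]$, and $B$ only at $\pi=\emptyset$. Moreover $AB=\sigma^2Y_S^2(t_S-1)(t_S-\theta)$ is positive for every policy other than $[0],\dots,[S]$.

By Lemma 11, $A^2$ has a representation with nonnegative coefficients. Evaluating it at $[S]$ shows that the active coefficients are zero. Evaluating it at each $[S]\setminus\{j\}$ then shows that the passive ones are positive. The symmetric argument applies to $B^2$. Hence
$$A^2=\sum_{j\notin\pi}f_j\tau^0_j,\qquad B^2=\sum_{j\in\pi}f_j\tau^1_j,\qquad AB=\sum_jf_j\rho_j^{\pi_j},$$
with $\tau^a_j>0$ and $\rho^a_j\in\mathbb R$. We choose $\sigma$ so large that all $\tau^a_j\ge1$.

We now define the MDP. In state $j$, action $a$ earns $\rho^a_j/\tau^a_j$. The arm stays in place with probability $1-1/\tau^a_j$, and otherwise it jumps. A jump leads to $i>j$ with probability $Q^a_{j,i}$, and with the remaining probability it restarts the arm in state $1$. Every policy eventually restarts, so the MDP is unichain.

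Between two restarts, state $j$ is entered with probability $f_j(\pi)$, and is then occupied for a mean time $\tau_j^{\pi_j}$. The mean passive time, active time and reward of a cycle are therefore $A^2$, $B^2$ and $AB$. By the renewal-reward theorem,
$$w^\pi=\frac{B^2}{A^2+B^2},\qquad g^\pi=\frac{AB}{A^2+B^2}.$$
This point satisfies $g^2=w(1-w)$, and $g^\pi$ has the required sign. The point determines the line spanned by $(A,B)$, hence $t_S$, hence $\pi$. ∎

## Appendix B. Proof of Lemma 8: exponentially many switches in every estimate

### B.1 Lemma 12: a robust doubling argument

For a triple of numbers $(L,M,H)$, let $E:=H-L$ be its *width*. If $E>0$, let $x:=(M-L)/E$ be its *position*. With $Z:=(L+H)/2$, define
$$\Phi(L,M,H):=\Big(\frac{M+Z}2,\ \max(M,Z),\ \frac{M+H}2\Big),\qquad\Psi(L,M,H):=\Big(\frac{5L+H}6,\ M,\ \frac{L+2H}3\Big).$$
Let $T(x):=|2x-1|$. For $E>0$, a direct computation gives
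$$\Phi:(E,x)\mapsto(E/4,\ T(x)),\qquad\Psi:(E,x)\mapsto(E/2,\ 2x-1/3).\tag{4}$$
Both maps preserve the position $1/3$.

Consider a triple of continuous functions on a compact interval $I$. We say that it *sweeps* $[u,v]$ on $I$ if $E>0$ on $I$, and $x$ maps the endpoints of $I$ onto $\{u,v\}$ and the interior of $I$ into $(u,v)$.

If $E>0$ on $I$ and $x$ takes both a value $\le u$ and a value $\ge v$, then the triple sweeps $[u,v]$ on some subinterval. Indeed, one can take a shortest subinterval whose endpoints are mapped to $u$ and $v$.

**Lemma 12.** *Let $m\ge1$ and $\kappa>0$. Suppose that on $I$ the triple $(L,M,H)$ sweeps an interval of $[0,1]$ made of $N$ dyadic intervals of length $2^{-m}$. Let $(L',M',H')$ be a continuous triple, of width $E'$, such that on $I$*
$$|E'-\kappa E|\le\frac{\kappa E}{10},\qquad\Big|M'-L'-\kappa E\Big(2T^m(x)-\frac13\Big)\Big|\le\frac{\kappa E}{10}.\tag{5}$$
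*Then $(L',M',H')$ sweeps $[0,1]$ on $N$ subintervals of $I$ with disjoint interiors.*

*Proof.* For each of the $N$ dyadic intervals, choose a subinterval of $I$ on which the first triple sweeps it. These subintervals have disjoint interiors. On each of them $E'>0$, and $T^m(x)$ equals $0$ at one endpoint and $1$ at the other. At the former, (5) gives $M'-L'<0$. At the latter, it gives $M'-L'\ge(5/3-1/10)\kappa E>E'$. So the second triple sweeps $[0,1]$ on a smaller subinterval. ∎

We also use the elementary bound
$$|(\hat q-q)\cdot v|\le\tfrac12\|\hat q-q\|_1\,(\max v-\min v)\tag{6}$$
for probability vectors $q,\hat q$. The extrema are taken over the union of their supports.

### B.2 Construction of the MDP

Fix an irrational $p\in[1/3,2/3]$, and set
$$\kappa:=\frac{4^{-m}}2,\qquad n:=\Big\lfloor\frac{S-4}{m+3}\Big\rfloor\ge2,\qquad\ell:=S-4-n(m+2)\ge n .$$
Note that $\delta=\kappa/(40(m+1))$. Certain states are grouped in *triples* numbered $0,\dots,n$, each with a low, a middle and a high state. Unless stated otherwise, rewards are zero and both actions have the same transition law.

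- **Hub $o$.** The passive action stays in $o$. The active action earns $-1$ and moves to a uniformly chosen state of triple $n$.
- **Coin $c,c'$.** State $c$ earns $-p$ under both actions, and moves to $c'$ with probability $p$ and to $o$ otherwise. State $c'$ earns $1$ under both actions and moves to $o$.
- **Ladder $u_1,\dots,u_\ell$,** with $u_0:=o$. From $u_i$, the passive action moves to $u_{i-1}$. The active action moves to $u_{i-1}$ with probability $\delta$, and to $u_{\min(i+1,\ell)}$ otherwise.
- **Triple $0$** is $(o,z,u_\ell)$. The new state $z$ moves to $u_\ell$ with probability $1/3$, and to $c$ otherwise.
- **Block $k$,** for $1\le k\le n$, has $m$ gates and two relays, described next.

Let $\mathsf L_0,\mathsf M_0,\mathsf H_0$ be the point masses at the three states of triple $k-1$. For $j=1,\dots,m$, let $\mathsf Z_{j-1}:=(\mathsf L_{j-1}+\mathsf H_{j-1})/2$. Gate $j$ has transition law $\mathsf Z_{j-1}$ when active and $\mathsf M_{j-1}$ when passive. We then let $\mathsf M_j$ be the point mass at gate $j$, and set
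$$\mathsf L_j:=\frac{\mathsf M_{j-1}+\mathsf Z_{j-1}}2,\qquad\mathsf H_j:=\frac{\mathsf M_{j-1}+\mathsf H_{j-1}}2 .$$
The low relay has law $(5\mathsf L_m+\mathsf H_m)/6$ and the high relay has law $(\mathsf L_m+2\mathsf H_m)/3$. Triple $k$ consists of the low relay, gate $m$ and the high relay.

There are $S$ states in total. Every policy reaches $o$ from every state, so the MDP and its $\delta$-estimates are unichain.

Given numbers $(L,M,H)$ on triple $k-1$, define *ideal values* on block $k$ by $\bar b_s:=\max_aP^a_{s,\cdot}\cdot\bar b$. They lie between the smallest and the largest of $L,M,H$. On triple $k$ they equal $\Psi\Phi^m(L,M,H)$.

### B.3 Proof of (1): hitting times

The transition probabilities of a block are multiples of $4^{-m}/6\ge\delta$. The other nonzero probabilities are also at least $\delta$.

On the ladder, the exploration chain has a downward drift of at least $\delta$ per step. It visits no other state twice before reaching $o$. So it reaches $o$ from anywhere in mean time at most $S+\ell/\delta\le2S/\delta$. An excursion from $o$, including the wait in $o$, has mean length at most $3S/\delta$.

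Each excursion meets each of the triples $n,\dots,1$. From any state of triple $k$, each state of triple $k-1$ is reached with probability at least $\delta$. For the relays this happens in one step, because $\mathsf L_m$ charges all three states. From gate $m$, one descends through the gates, which succeeds with probability at least $2^{-m-1}$. Hence an excursion visits each state of each triple with probability at least $\delta$.

From the middle state of triple $k\ge1$, each gate of block $k$ is reached with probability at least $2^{-m}$. From $z$, each coin or ladder state is reached with probability at least $2/9$. So an excursion visits any given state with probability at least $\delta^2$. By Wald's identity, all mean hitting times are at most $2S/\delta+3S/\delta^3\le5S/\delta^3$. In particular the MDP is communicating.

### B.4 Values at negative penalties

In this subsection, $\hat P$ is either $P$ or the kernel of a $\delta$-estimate, and $\nu:=-\lambda>0$. Let $b_s$ be the maximal expected total penalized reward collected from $s$ before reaching $o$. The vector $b$ is continuous in $\nu$, and it is the unique solution of
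$$b_o=0,\qquad b_s=\max_a\{r^a_s+a\nu+\hat P^a_{s,\cdot}\cdot b\}\quad(s\ne o).\tag{7}$$
The pair $(0,b)$ solves the Bellman equation (2) as soon as
$$-1+\nu+\hat P^1_{o,\cdot}\cdot b\le0 .\tag{8}$$

Let $\Delta_i$ be the mean time to go from $u_i$ to $u_{i-1}$ when always activating. The values $b_{u_i}=\nu(\Delta_1+\dots+\Delta_i)$ increase with $i$. So they solve (7) on the ladder, with the active action as the only maximizer.

Let $q_i\le3\delta/2$ be the probability of the downward active transition from $u_i$. Then $\Delta_\ell=1/q_\ell\ge1/(4\delta)$, and
$$\Delta_i=\frac{1+(1-q_i)\Delta_{i+1}}{q_i}\ge\frac{\Delta_{i+1}}{4\delta}\qquad(i<\ell).$$
Thus $y:=b_{u_\ell}$ equals $G\nu$ for a constant $G\ge(4\delta)^{-\ell}=(10(m+1)/\kappa)^\ell$.

Since $\ell\ge n$, we get $(\kappa/2)^nG\ge(5(m+1))^\ell$. This last number is at least $(m+3)\ell+4\ge S$. As $\ell\ge2$, it is also at least $20(m+1)=\kappa/(2\delta)$. Therefore
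$$S\nu\le\kappa^ny,\qquad\nu\le\delta(\kappa/2)^{n-1}y .\tag{9}$$

### B.5 Proof of (2): indexability

Take $\hat P=P$. We first show that, for every $\nu>0$, the active action is the only maximizer in (7) at every $s\ne o$. We have just seen this for the ladder, and it is clear where the two actions have the same law and reward. Only the gates remain.

Propagate ideal values through all the blocks, starting from $(0,y/3,y)$ on triple $0$. By (4), each gate is applied to a triple of position $1/3$ and width $E\ge\kappa^{n-1}4^{1-m}y=8\kappa^ny$. At a gate $s$, (9) then gives
$$(P^1_{s,\cdot}-P^0_{s,\cdot})\cdot\bar b=E/6\ge\tfrac43S\nu .$$
We have $b_c=(1+p)\nu$, so $0\le b_z-y/3\le3\nu$. Each block state adds at most $\nu$ to the difference $b-\bar b$. Hence $0\le b-\bar b\le S\nu$ on triple $0$ and on all blocks. It follows that $(P^1_{s,\cdot}-P^0_{s,\cdot})\cdot b>0$, as claimed.

So $b$ is the value of always activating. The rewards of $c$ and $c'$ cancel in expectation. The left side of (8) is therefore $-1+\nu W$, where $W$ is the mean return time to $o$ under the policy $\mathcal S$. We can now describe all penalties.

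- For $-1/W<\lambda<0$, the advantage is negative at $o$ and positive elsewhere.
- At $\lambda=-1/W$, it is zero at $o$ and positive elsewhere, so $\mathcal S$ is BO.
- At $\lambda=0$, the indicator vector of $c'$ solves (2) with gain $0$. The advantage is $-1$ at $o$ and zero elsewhere, so $\emptyset$ is BO.

By (F3), the MDP is indexable. The hub has index $-1/W$ and all other states have index $0$.

### B.6 Proof of (3): counting the switches

Let $\hat P$ be the kernel of a $\delta$-estimate, and set $\xi:=\max_a\hat P^a_{c,c'}-p$. Since $p$ is irrational, $0<|\xi|\le\delta/2$. By (7), $\xi\le b_c\le\xi+2\nu$. Let $I$ be the interval of negative penalties for which $|\xi|\le y\le16|\xi|$.

*The hub is passive on $I$.* By (7) and (9), the values on triple $n$ are at most $y+2\nu+S\nu\le3y$. The left side of (8) is thus at most $-1+4y\le-1+32\delta<0$. So on $I$ the optimal advantages can be computed from $b$.

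*The initial sweep.* The values on triple $0$ are $(0,b_z,y)$. By (6), (7) and (9), we have on $I$
$$\Big|b_z-\frac y3-\frac{2\xi}3\Big|\le3\nu+\frac\delta2|y-\xi|\le4\delta y .$$
The position of triple $0$ is therefore within $4\delta\le1/960$ of $\frac13+\frac{2\xi}{3y}$. At $y=16|\xi|$ it lies in $(1/4,1/2)$. At $y=|\xi|$ it exceeds $3/4$ if $\xi>0$, and it is negative if $\xi<0$. So on a subinterval of $I$, triple $0$ sweeps $[1/2,3/4]$ or $[0,1/4]$. Each of these consists of $2^{m-2}$ dyadic intervals of length $2^{-m}$.

*Passing through a block.* Let $1\le k\le n$. Consider a penalty at which the values $(L,M,H)$ of $b$ on triple $k-1$ satisfy $E\ge(\kappa/2)^{k-1}y$ and $0\le x\le1$. By (9), $\nu\le\delta E$.

Let $\bar b$ be the ideal values of block $k$ computed from $(L,M,H)$. They lie in $[L,H]$. By (6) and (7), every state $s$ of the block satisfies
$$|b_s-\bar b_s|\le\nu+\delta E+\max_{s'\text{ successor of }s}|b_{s'}-\bar b_{s'}| .$$
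A path meets at most $m+1$ states of the block. Hence $|b_s-\bar b_s|\le2(m+1)\delta E=\kappa E/20$. By (4), the values of $b$ on triple $k$ satisfy (5). In particular, their width is at least $(\kappa/2)^ky$.

*Concluding the proof.* By Lemma 12 and induction, triple $n-1$ sweeps $[0,1]$ on $2^{m(n-1)-2}$ subintervals of $I$ with disjoint interiors, on which its width is at least $(\kappa/2)^{n-1}y$.

On each of them, the optimal advantage of the first gate of block $n$ is within $2\delta E$ of $Z-M=E(1/2-x)$. It thus has opposite strict signs at the two endpoints. This gives $K(\widehat{\mathcal M})\ge2^{m(n-1)-2}$. Finally,
$$m(n-1)-2\ge\frac{m(S-4)}{m+3}-2m-2\ge S-\frac{3S}m-2m-6 .\qquad∎$$

## Appendix C. Proof of Theorem 9: an example with linear diameter

### C.1 Construction of the MDP

Write $S=7n+7$ with $n\ge2$, and fix an irrational $p\in[1/3,2/3]$. A state is called *on*, *off* or *free* if its rewards $(r^0_s,r^1_s)$ are $(-1,0)$, $(0,-1)$ or $(0,0)$, respectively. For $|\lambda|\le1$, the best penalized reward of such a state is $-\lambda$, $0$ or $\max(-\lambda,0)$, respectively. Except at the gates, both actions have the same law.

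- **Hub.** The state $o$ is off and moves to a uniformly chosen state of triple $n$.
- **Bottom layer.** Three states move to $o$. The state $e_0$ is off, $e_1$ is on, and $e_2$ is on with both rewards increased by $1$.
- **Triple $0$.** The low state is off and moves to $e_0$ or $e_1$ with equal probability. The middle state is free and moves to $e_0$. The high state is on with both rewards decreased by $p$. It moves to $e_2$ with probability $p$, and to $e_1$ otherwise.
- **Block $k$,** for $1\le k\le n$, consists of four states $d_1,\dots,d_4$ and of triple $k$.

The state $d_i$ moves to triple $k-1$. Its law is the average of the uniform law and of the following law on (low, middle, high).

| State | Type | Law |
|---|---|---|
| $d_1$ | off | $(1/2,\ 0,\ 1/2)$ |
| $d_2$ | on | $(0,\ 1,\ 0)$ |
| $d_3$ | off | $(5/24,\ 1/2,\ 7/24)$ |
| $d_4$ | off | $(1/12,\ 1/2,\ 5/12)$ |

The last two rows are the first and third coordinates of $\Psi\Phi$. The low and high states of triple $k$ are on, and move to $d_3$ and $d_4$ respectively. Its middle state is a free gate, which moves to $d_1$ when active and to $d_2$ when passive.

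Every path returns to $o$ after exactly $2n+3$ steps, so the MDP is unichain. Under any policy, each such cycle visits each state of each triple with probability at least $1/6$. It therefore visits each recurrent state with probability at least $1/18$. Under the exploration chain, the same bound holds for all states. Hence the MDP is communicating, and its diameters and exploration hitting times are at most $19(2n+3)\le7S$.

For $P$, or for any kernel with the same support, let $b_s$ again be the maximal expected total penalized reward before reaching $o$. Let $(2n+3)g$ be the maximal expected reward of a full cycle. Subtracting from $b_s$ the product of $g$ and the number of steps from $s$ to $o$ gives a solution of (2). Both actions lead to the same layer, so $\alpha^*$ can be computed directly from $b$.

### C.2 Indexability

Let $|\lambda|\le1$. In the true MDP, the values on triple $0$ are $(-\lambda/2,\ \max(-\lambda,0),\ -2\lambda)$. If the values on triple $k-1$ are $(L,M,H)$, those on triple $k$ are
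$$\tfrac12\Psi\Phi(L,M,H)+\Big(\frac{L+M+H}6-\lambda\Big)(1,1,1),\tag{10}$$
and the gate of block $k$ has advantage $(Z-M)/2$. Indeed, the penalty is paid once under either action, at the gate or at $d_2$.

For $\lambda<0$, triple $0$ has positive width and position $1/3$. By (4), so do all the triples, and every gate has positive advantage. For $\lambda>0$, triple $0$ satisfies $M>\max(L,H)$. This property is preserved by (10), so every gate has negative advantage.

The other states have advantage $1-\lambda$ if on, $-1-\lambda$ if off, and $-\lambda$ if free. Thus $\mathcal S$ is BO at $\lambda=-1$ and $\emptyset$ is BO at $\lambda=1$. By (F3), the MDP is indexable, with indices in $\{-1,0,1\}$.

### C.3 Main proof

Let $\delta:=1/160$ and consider a $\delta$-estimate. For $|\lambda|\le1/2$, the passive action remains optimal at the low state of triple $0$, and the active action at its high state. The values on triple $0$ are therefore
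$$(-\theta\lambda,\ \max(-\lambda,0),\ \xi-2\lambda),$$
where $|\theta-1/2|\le\delta/2$ and $\xi$ is the estimation error on $p$ under the active action. As before, $0<|\xi|\le\delta/2$.

- If $\xi>0$, let $\lambda$ run from $0$ to $\xi/2$. The width stays positive and the position goes from $0$ to $1$.
- If $\xi<0$, let $\lambda$ run from $3\xi$ to $\xi$. The width stays positive and the position goes from $3(1-\theta)/(5-3\theta)<1/2$ to $1$.

In both cases, triple $0$ sweeps $[1/2,1]$ on a subinterval of $[-1/2,1/2]$.

Suppose that triple $k-1$ has $E>0$ and $0\le x\le1$ at such a penalty. By (6), using the estimated laws instead of the true ones changes the value of each $d_i$ by at most $\delta E/2$. The transitions out of triple $k$ are deterministic, so its values are within $\delta E/2$ of (10). Hence (5) holds with $m=1$ and $\kappa=1/16$.

By Lemma 12 and induction, triple $n-1$ sweeps $[0,1]$ on $2^{n-2}$ intervals with disjoint interiors. On each of them, the advantage of the gate of block $n$ is within $\delta E$ of $E(1/2-x)/2$, so it changes sign. Every $\delta$-estimate thus has $K\ge2^{n-2}=2^{S/7-3}$. Lemma 7 with $\Gamma=7S$ concludes the proof. ∎
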